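\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\bK}{\mathbf K}
\newcommand{\ba}{\boldsymbol a}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\AUC}{\operatorname{AUC}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{\bf Likelihood-Array Regression without Product-Form Covariance: Minimax Rates at Every Order and a Phase Transition in the Moments}
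\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Likelihood-array regression predicts the label of a text from linear and quadratic functions of its token-level likelihood paths. Sun and Cai (2026) showed that the minimax prediction rate is $(\log n/n)^{\nu/(\nu+1)}$ when the first-order covariance decays like $j^{-\nu}$ and the second-order covariance obeys a product-form bound. We remove the product-form condition and find the minimax rate for every within-path order $k\ge2$ and every number $p\ge2$ of controlled path moments. The exponent $\nu$ is replaced by $1+(\nu-1)\min\{1,p/(2k)\}$, and a logarithmic factor is present exactly when $p\ge2k$. In the quadratic model, fourth moments give the earlier rate, whereas covariance decay alone gives $n^{-(\nu+1)/(\nu+3)}$. An unconstrained ridge estimator with no tuning parameter attains all these rates. We also reduce the error of $R$ random squared projections from $1/R$ to the optimal $(\log R/R)^\nu$, without a bounded-predictor assumption. Finally, we find the minimax AUC regret of the quadratic model for $2\le p\le4$. Unlike squared error, it keeps its polynomial exponent under covariance decay alone.
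\end{abstract}

\section{Introduction}

An audit of a language model often comes down to a binary question about a text: was it in the training data, or was it produced by a machine? \citet{sun} proposed likelihood-array regression (LAR) for both questions. Each token is scored under a range of context lengths, the resulting path is mapped to a feature vector, and the log odds of the label are modeled by averages of linear and quadratic functions of these vectors. In their experiments the quadratic terms clearly improve membership inference. It is therefore useful to know how many labeled texts such within-path interactions require.

Their main result answers this question under a structural condition. Suppose the covariance of the first-order features is dominated by an operator $\mathcal S$ with eigenvalues $O(j^{-\nu})$, and the covariance of the second-order features is dominated by $\mathcal S\otimes\mathcal S$. Then the minimax squared prediction error is of order $\{\log(en)/n\}^{\nu/(\nu+1)}$, so that interactions cost only a logarithm. The rate is attained by a ridge estimator that uses $\nu$ and a bound on the coefficient norm. For the version with $R$ random squared projections, they prove an additional error of order $1/R$, provided all candidate predictors are uniformly bounded.

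Three questions remain. First, the product-form condition is restrictive. It already fails with exponent $\nu$ for a mixture of two populations whose paths differ by a scale factor (Section~\ref{sec:remarks}). One would like to know the rate without it, for interactions of any order. Second, the estimator used in practice has no norm constraint, and it is not known how many projections it needs. Third, detectors are judged by AUC, and it is not clear that a bound on squared error gives the right rate for this criterion.

In this paper, we answer the first two questions at every order and the third for the quadratic model. We assume only that the $j$th coordinate of a bounded path feature has $L_p$ norm $O(j^{-\nu/2})$ in some unknown basis. For the model of order $k$, the minimax squared prediction error is then of order
\begin{equation}\label{eq:intro}
\begin{cases}
n^{-s/(s+1)},\quad s=1+(\nu-1)p/(2k), & 2\le p<2k,\\[2pt]
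\{\log^{k-1}(en)/n\}^{\nu/(\nu+1)}, & p\ge 2k.
\end{cases}
\end{equation}
Our bounds are uniform in $p$, so they also describe the passage between these regimes. For $(k,p)=(2,4)$ the upper bound holds on a class that strictly contains the class of \citet{sun}. Fourth moments are the exact threshold for their rate: with fewer, rare texts whose paths spread over many directions impose a polynomial loss on every estimator.

The rates are attained by ordinary ridge logistic regression, with a penalty computed from the unlabeled texts. For the projected estimator we obtain matching bounds jointly in $n$ and $R$. On the original class, these lower the required number of projections from $n^{\nu/(\nu+1)}$ to $n^{1/(\nu+1)}$, apart from logarithms that we also determine. For ranking, we show that dropping the fourth moments in the quadratic model costs only a power of $\log n$, and we find that power.

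Section~2 discusses earlier work, and Section~3 defines the models and estimators. Section~4 states the results on prediction, projections and AUC. Section~5 describes their limits. All proofs are in the Supplementary Material.

\section{Related Work}

\subsection{Regression with polynomial features}

Quadratic regression on a functional covariate was developed by \citet{yao}. \citet{holz} and \citet{gupta} study regularization for polynomial functional models, the latter with lower bounds under a general source condition. Logarithmic factors caused by products of eigenvalues are familiar from tensor-product ANOVA models \citep{lin}. For Gaussian covariates with power-law covariance, \citet{wortsman} show that polynomial kernels keep the decay exponent. \citet{paquette} obtain the eigenvalue order $(\log^{k-1}j/j)^\nu$ for random features of degree $k$, and report experiments in which the decay persists for non-Gaussian data.

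The second line of \eqref{eq:intro} is the rate that these product calculations suggest. What we add is that marginal moments of order $2k$ suffice for it, that no smaller order does, and the exact rate below this threshold. Our lower bound starts from the Rademacher design and hypercube of \citet{sun}, and modifies the design so that windows of coordinates are amplified on rare events.

\subsection{Ridge estimation, random projections and ranking}

Risk bounds in terms of the effective dimension are due to \citet{capo} for least squares and to \citet{bach} and \citet{marteau} for logistic loss. Inequality \eqref{eq:oracle} below is of this known type. Our choice of penalty is a variant of the empirical critical radius used by \citet{yang}. We also use leave-one-out stability, as in \citet{koren} and \citet{mourtada}.

For least squares, the required number of sketching directions or random features has been studied by \citet{yang}, \citet{rudi} and \citet{defilippis}. Products of random projections were introduced as polynomial features by \citet{kar}. \citet{camano} emphasize that a one-sided embedding bound is enough for many uses of such tensor sketches. We prove the regularized bound we need by the small-ball method of \citet{kolt}. The pairwise formula for AUC regret is from \citet{clem}. The weights in our ranking estimator are in the spirit of the Lewis weights used for $\ell_1$ regression \citep{cohen}.

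\section{Likelihood-Array Regression of Order $k$}

\subsection{Path features and within-path models}

We use the representation of \citet{sun}. A text has $T\ge3$ tokens. Token $t\in\{2,\dots,T\}$ has relative position $v_t=(t-2)/(T-2)$ and a path feature $W_t$ in an infinite-dimensional separable Hilbert space $\cH$. The path feature is the average of a feature map $\psi$ over the likelihood evaluations of that token. We identify the text with $X=(W_2,\dots,W_T)$ and allow any dependence among its paths. The position basis $\boldsymbol\varphi=(\varphi_1,\dots,\varphi_{d_v})$ is fixed, and its span contains the constants.

Fix an order $k\ge2$. For $1\le l\le k$, put
\[
\overline\Phi^{(l)}=\frac1{T-1}\sum_{t=2}^T\boldsymbol\varphi(v_t)\otimes W_t^{\otimes l},
\qquad \Phi^{(l)}=\overline\Phi^{(l)}-\E\overline\Phi^{(l)}.
\]
With $\sigma(x)=1/(1+e^{-x})$, the model is $\Pp(Y=1\mid X)=\sigma\{\eta_0(X)\}$, where
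\begin{equation}\label{eq:model}
\eta_0(X)=\alpha_0+\sum_{l=1}^k\ip{\vartheta_0^{(l)}}{\Phi^{(l)}},
\qquad |\alpha_0|\le M,\quad \sum_{l=1}^k\|\vartheta_0^{(l)}\|^2\le M^2.
\end{equation}
Symmetrizing a coefficient does not increase its norm, so $k=2$ is the population LAR-2 model. We observe $n$ independent copies $(X_i,Y_i)$. The estimators use the observable feature $\Psi=(1,\overline\Phi^{(1)},\dots,\overline\Phi^{(k)})$, in terms of which $\eta_0=\ip{\theta_0}{\Psi}$ for some $\theta_0$.

\subsection{Estimation with the complete features}

Let $\ell_y(x)=\log(1+e^x)-yx$. For a positive semidefinite trace-class operator $\mathsf A$, let $\cN_{\mathsf A}(\lambda)=\tr\{\mathsf A(\mathsf A+\lambda I)^{-1}\}$ be its effective dimension. With $\bK$ the Gram matrix of $\Psi_1,\dots,\Psi_n$, define
\begin{equation}\label{eq:ridge}
\widehat\mu=\min\{\mu\ge1:\cN_{\bK}(\mu)\le\mu\},\qquad
\widehat\theta=\operatorname*{arg\,min}_\theta\Big\{\sum_{i=1}^n\ell_{Y_i}(\ip{\theta}{\Psi_i})+\frac{\widehat\mu}2\|\theta\|^2\Big\},
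\end{equation}
and let $\widehat\eta=\ip{\widehat\theta}{\Psi}$. There is no norm constraint and no constant to choose. The intercept is penalized, since otherwise there is no minimizer when all labels agree.

\subsection{Finite-dimensional estimation}\label{sec:finite}

Let $\Pi$ be the orthogonal projection onto any fixed $d$-dimensional subspace of $\cH$, which we identify with $\R^d$. Independently of the sample, draw independent directions $\boldsymbol g_{rm}$, $r\le R$, $m\le k$, uniformly from the sphere of radius $\sqrt d$. Put
\[
Q_{2r}(x)=(\boldsymbol g_{r1}^{\mathsf T}x)^2,\qquad
Q_{lr}(x)=\prod_{m=1}^l\boldsymbol g_{rm}^{\mathsf T}x\quad(3\le l\le k),
\]
and
\[
\zeta_{ljr}(X)=\frac1{T-1}\sum_{t=2}^T\varphi_j(v_t)\,Q_{lr}(\Pi W_t).
\]
The finite feature $Z$ consists of the constant $1$, the vector $(I\otimes\Pi)\overline\Phi^{(1)}$, and all the numbers $R^{-1/2}\zeta_{ljr}$. For $k=2$ these are the squared projections of \citet{sun}. Let $\widehat\eta_{d,R,\lambda}$ be the fitted score from \eqref{eq:ridge} with $Z$ in place of $\Psi$ and $n\lambda$ in place of $\widehat\mu$.

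\subsection{Weighted estimation for ranking}\label{sec:weighted}

For ranking we reduce the weight of atypical texts. To score a new text $X_{n+1}$, let $\bK$ be the Gram matrix of $\Psi_1,\dots,\Psi_{n+1}$. Minimize $\mu$ over $(\mu,y)\in\R\times\R^{n+1}$ subject to
\begin{equation}\label{eq:program}
\min_i y_i\ge\mu\ge1,\qquad \sum_{i=1}^{n+1}y_i\le2(n+1)\mu,\qquad
\tr[\bK\{\bK+\operatorname{diag}(y)\}^{-1}]\le\mu .
\end{equation}
The matrix inverse is operator convex, so this is a convex program. Its solutions form a nonempty compact convex set. Take the solution $(\check\mu,\check y)$ of least Euclidean norm, and put $w_i=\check\mu/\check y_i\in(0,1]$. The score is $\check\eta(X_{n+1})=\ip{\check\theta}{\Psi_{n+1}}$, where $\check\theta$ minimizes
\[
\sum_{i=1}^n w_i\,\ell_{Y_i}(\ip{\theta}{\Psi_i})+\frac{\check\mu}{2}\|\theta\|^2 .
\]
This estimator also has no tuning parameter.

\section{Theoretical Analysis}

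The difficulty of the problem is set by the spectrum of $\Sigma=\E(\Psi\otimes\Psi)$. Without a product-form condition, this spectrum is not determined by the path covariance. Our main task is to find how slowly it can decay.

\subsection{Population formulation and assumptions}

Fix $\nu>1$ and $p\in[2,\infty)$, and write
\[
\gamma=\nu-1,\qquad q=\min(p/2,k).
\]
Let $W$ be the path feature of a token drawn uniformly from a random text.

\begin{assumption}[Bounded features]\label{as:bounded}
$\|W_t\|\le K_\psi$ for every $t$, and $\sup_v\|\boldsymbol\varphi(v)\|\le K_v$.
\end{assumption}

\begin{assumption}[Decay of path moments]\label{as:moment}
There is an orthonormal basis $(e_j)$ of $\cH$ such that
\[
\{\E|\ip{W-\E W}{e_j}|^p\}^{2/p}\le Lj^{-\nu},\qquad j\ge1.
\]
\end{assumption}

The basis is unknown and may depend on the law of the texts. The condition concerns one coordinate at a time. For $p=2$ it says, up to the value of $L$, that the eigenvalues of $\Cov(W)$ are $O(j^{-\nu})$. Let $\mathcal M_{k,p}$ be the class of laws of $(X,Y)$ that satisfy \eqref{eq:model} and Assumptions~\ref{as:bounded}--\ref{as:moment}.

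The class $\mathcal P_\nu(M)$ of \citet{sun} has $k=2$. In place of Assumption~\ref{as:moment} it requires
\begin{equation}\label{eq:product}
\Cov(\Phi^{(1)})\preceq C_\Gamma\, I_{d_v}\otimes\mathcal S,\qquad
\Cov(\Phi^{(2)})\preceq C_\Gamma\, I_{d_v}\otimes(\mathcal S\otimes_s\mathcal S),
\end{equation}
where $\mathcal Se_j=\kappa_je_j$ for some orthonormal basis and $0\le\kappa_j\le C_\kappa j^{-\nu}$. To cover both classes, we prove the squared-error upper bounds under a common weakening. For $\ba\in\mathbb N_0^l$, let $|\ba|=\sum_ia_i$ and
\[
[\ba]_q=\max\Big\{\sum_i\tau_ia_i:\ 0\le\tau_i\le1,\ \sum_i\tau_i\le q\Big\}.
\]
For an integer $q\le l$, this is the sum of the $q$ largest entries.

\begin{assumption}[Decay of block variances]\label{as:block}
There is an orthogonal decomposition $\cH=\bigoplus_{a\ge0}\cH_a$, with $\dim\cH_a\le2^a$ and projections $P_a$, such that
\[
\E\|P_{\ba}\Phi^{(l)}\|^2\le L'\,2^{-\gamma[\ba]_q}\qquad(1\le l\le k,\ \ba\in\mathbb N_0^l),
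\]
where $P_{\ba}=I_{d_v}\otimes P_{a_1}\otimes\dots\otimes P_{a_l}$.
\end{assumption}

Let $\mathcal B_{k,p}$ be the class defined by \eqref{eq:model} and Assumptions~\ref{as:bounded} and~\ref{as:block}. By Lemma~\ref{lem:blocks}, we can and do fix $L'$ so large that
\[
\mathcal M_{k,p}\subset\mathcal B_{k,p},\qquad \mathcal P_\nu(M)\subset\mathcal B_{2,4}.
\]
The second inclusion is strict. Section~\ref{sec:remarks} gives a law that lies in $\mathcal M_{2,p}$ for every $p$ but satisfies \eqref{eq:product} with no exponent larger than $\nu-1/2$.

Throughout, $c$ and $C$ are positive constants that depend only on $k$, $\nu$, $M$, the position basis and the constants in the assumptions. They do not depend on $p$, $n$, $d$ or $R$. We write $\|f\|_P^2=\E f(X)^2$.

\subsection{Minimax prediction rate for the within-path model of order $k$}

With the convention $k/0=\infty$, define
\[
s=1+\frac{\gamma q}{k},\qquad \Lambda(x)=\min\Big\{\log(ex),\frac{k}{k-q}\Big\}\quad(x\ge1),
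\]
and
\[
\rho(m)=\Big\{\frac{\Lambda(m)^{k-1}}{m}\Big\}^{s},\qquad
r_n=\Big\{\frac{\Lambda(n)^{k-1}}{n}\Big\}^{s/(s+1)}.
\]
The proofs show that $\rho(m)$ is the largest possible order of the $m$th eigenvalue of $\Sigma$.

A simple design explains the exponent $s$. With probability $D^{-\gamma q}$, let $W$ have $D$ independent coordinates equal to $\pm D^{-1/2}$, and otherwise let $W=0$. This path is bounded, and each coordinate has squared $L_{2q}$ norm $D^{-\nu}$. The products of $k$ distinct coordinates are orthogonal. There are about $m=D^k$ of them, and each has variance $D^{-\gamma q-k}=m^{-s}$.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
For every $k\ge2$, $p\ge2$ and $n\ge1$,
\[
\inf_{\widetilde\eta}\sup_{P\in\mathcal M_{k,p}}\E_P\|\widetilde\eta-\eta_0\|_P^2\ge c\,r_n .
\]
The bound holds already for a single law of the texts, which does not depend on $n$ and may be known to the estimator.
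\end{theorem}

\begin{theorem}[Upper bound for the tuning-free ridge estimator]\label{thm:upper}
Under \eqref{eq:model} and Assumption~\ref{as:bounded}, the estimator \eqref{eq:ridge} satisfies
\begin{equation}\label{eq:oracle}
\E\|\widehat\eta-\eta_0\|_P^2\le C\inf_{\lambda>0}\Big\{\lambda+\frac{1+\cN_\Sigma(\lambda)}n\Big\}.
\end{equation}
Moreover, for every $k\ge2$, $p\ge2$ and $n\ge1$,
\[
\sup_{P\in\mathcal B_{k,p}}\E_P\|\widehat\eta-\eta_0\|_P^2\le C\,r_n .
\]
\end{theorem}

Thus $r_n$ is the minimax rate on every class between $\mathcal M_{k,p}$ and $\mathcal B_{k,p}$. It is attained without knowledge of $\nu$, $p$, $M$ or the basis. For fixed $p$ it reduces to \eqref{eq:intro}. Because the constants do not depend on $p$, the theorems also show that the full logarithmic factor appears once $2k-p$ is of order $1/\log n$.

For $(k,p)=(2,4)$ we recover the rate of \citet{sun} on a larger class. For $p=2$ the rate is $n^{-(\nu+k-1)/(\nu+2k-1)}$. Under covariance decay alone, each further order of interaction therefore has a polynomial cost.

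\subsection{Finite path sieves and random projections}

Let $\eta_{0,d}$ be the score \eqref{eq:model} with each $\Phi^{(l)}$ replaced by $(I\otimes\Pi^{\otimes l})\Phi^{(l)}$. As in \citet{sun}, let $\epsilon_d^2=\|\eta_{0,d}-\eta_0\|_P^2$ denote the sieve error.

\begin{theorem}[Optimal error of finite projections]\label{thm:proj}
\textup{(a)} There is a constant $C_0$ such that, for every $P\in\mathcal B_{k,p}$, all $n,d,R\ge1$ and every $\lambda\ge C_0\{\epsilon_d^2+r_n+\rho(R)\}$,
\[
\E\|\widehat\eta_{d,R,\lambda}-\eta_0\|_P^2\le C\lambda .
\]
The expectation is over the sample and the directions.

\textup{(b)} Let $V$ be a possibly random linear space of scores, spanned by the scores of order less than $k$ and at most $d_vR$ further functions of the text that are chosen without the labels. Every estimator $\widetilde\eta$ with values in $V$ satisfies
\[
\sup_{P\in\mathcal M_{k,p}}\E_P\|\widetilde\eta-\eta_0\|_P^2\ge c\{r_n+\rho(R)\}.
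\]
For $(k,p)=(2,4)$, the same bound holds over $\mathcal P_\nu(M)$.
\end{theorem}

The dimension $d$ enters part (a) only through $\epsilon_d$, so a large sieve carries no statistical cost. Once $\epsilon_d^2\lesssim r_n$, the minimax rate is attainable if and only if $R\gtrsim nr_n$.

On $\mathcal P_\nu(M)$, the projection term is $\{\log(eR)/R\}^\nu$. It replaces the term $1/R$ in Theorem~3 of \citet{sun}, and their bounded-predictor condition is not needed. The necessary and sufficient number of projections is
\[
R\asymp n^{1/(\nu+1)}\{\log(en)\}^{\nu/(\nu+1)},
\]
compared with their sufficient number $\{n/\log(en)\}^{\nu/(\nu+1)}$.

\subsection{Implications for AUC}

Let $\AUC(\eta)$ be the probability that $\eta$ ranks a random positive text above a random negative one, with ties counted as one half. Without a margin condition, Proposition~1 of \citet{sun} turns Theorem~\ref{thm:upper} into an AUC regret of order $r_n^{1/2}$. In the quadratic model with $p<4$, the weighted estimator improves on this bound by a power of $n$. Put
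\[
\bar r_n=n^{-\nu/(\nu+1)}\{\log(en)\}^{(\nu-1+4/p)/(\nu+1)}.
\]

\begin{theorem}[Minimax absolute error and AUC regret]\label{thm:auc}
Let $k=2$ and $2\le p\le4$. For all sufficiently large $n$,
\[
\inf_{\widetilde\eta}\sup_{P\in\mathcal M_{2,p}}\E_P|\widetilde\eta(X)-\eta_0(X)|
\ \asymp\
\inf_{\widetilde\eta}\sup_{P\in\mathcal M_{2,p}}\{\AUC(\eta_0)-\E_P\AUC(\widetilde\eta)\}
\ \asymp\ \bar r_n^{1/2},
\]
where $X$ is a new text. The estimator $\check\eta$ of Section~\ref{sec:weighted} attains both rates.
\end{theorem}

Table~\ref{tab:rates} shows the two endpoints. Fourth moments change the polynomial exponent for squared error, but only the logarithm for ranking.

\begin{table}[ht]
\centering
\caption{Minimax orders in the within-path quadratic model.}\label{tab:rates}
\small
\begin{tabular}{lcc}
\toprule
 & Covariance decay only ($p=2$) & Fourth moments ($p=4$)\\
\midrule
Squared prediction error & $n^{-(\nu+1)/(\nu+3)}$ & $(\log n/n)^{\nu/(\nu+1)}$\\
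Projections needed for it & $n^{2/(\nu+3)}$ & $n^{1/(\nu+1)}(\log n)^{\nu/(\nu+1)}$\\
AUC regret & $n^{-\nu/(2\nu+2)}(\log n)^{1/2}$ & $(\log n/n)^{\nu/(2\nu+2)}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}

The cost of within-path interactions of order $k$ is decided by the marginal moments of the path coordinates. It is logarithmic when $2k$ moments decay at the rate of the covariance, and polynomial otherwise. Ridge regression adapts to both cases, and the number of projections it needs has the order of the effective dimension.

The results have several limits. The constants depend on $k$ and $M$, and we have not optimized this dependence. The penalty in Theorem~\ref{thm:proj}(a) is deterministic, and the lower bound in part (b) does not cover directions learned from the labels. Theorem~\ref{thm:auc} treats only the quadratic model without a margin condition, and its estimator is refitted for each new text. We report no experiments; which value of $p$ describes real likelihood arrays is an empirical question.

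\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\renewcommand{\theHsection}{supp.\arabic{section}}
\renewcommand{\theHequation}{supp.\arabic{equation}}

\begin{center}{\LARGE\bf Supplementary Material}\end{center}

\section{Proofs}

\subsection{Notation and preliminary bounds}

Let $\cD_a=\{j\in\mathbb N:2^a\le j<2^{a+1}\}$. By Assumption~\ref{as:bounded}, the quantities $\|\Psi\|$, $\|\theta_0\|$ and $|\eta_0|$ are at most $C$. We have $1+\gamma/k\le s\le\nu$, which is why no constant depends on $p$.

The effective dimension is increasing in the operator and decreasing in $\lambda$. It is the same for a Gram matrix $(\ip{z_i}{z_j})$ as for $\sum_iz_i\otimes z_i$. We repeatedly use
\begin{equation}\label{eq:var}
\cN_{\mathsf A}(\lambda)\le\min_F\{\dim F+\lambda^{-1}\tr(P_{F^\perp}\mathsf A)\}\le2\cN_{\mathsf A}(\lambda),
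\end{equation}
where $F$ ranges over finite-dimensional subspaces. Indeed, by Ky Fan's principle the minimum equals $\sum_j\min(1,\lambda_j/\lambda)$, where $\lambda_j$ are the eigenvalues of $\mathsf A$. For $\mathsf A=\Sigma$, the trace in \eqref{eq:var} is $\E\dist^2(\Psi,F)$.

Since $\sigma'\le1/4$, Taylor's theorem gives
\begin{equation}\label{eq:kl}
\operatorname{KL}[\operatorname{Bernoulli}\{\sigma(x)\},\operatorname{Bernoulli}\{\sigma(y)\}]\le(x-y)^2/8 .
\end{equation}

\begin{lemma}[From path moments to block variances]\label{lem:blocks}
Under Assumptions~\ref{as:bounded}--\ref{as:moment}, there is a decomposition with $\dim\cH_a\le2^a$ and
\begin{equation}\label{eq:pathblock}
(\E\|P_aW\|^{2q})^{1/q}\le C2^{-\gamma a},\qquad a\ge0,
\end{equation}
for which Assumption~\ref{as:block} holds with a suitable constant $L'$. Condition \eqref{eq:product} also implies Assumption~\ref{as:block}, with $(k,p)=(2,4)$.
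\end{lemma}

\begin{proof}
Let $E_m=\operatorname{span}\{\E W,e_1,\dots,e_{m-1}\}$. Put $\cH_0=E_1$ and $\cH_a=E_{2^a}\ominus E_{2^{a-1}}$ for $a\ge1$. For $a\ge1$,
\[
\|P_aW\|^2\le\sum_{j\ge2^{a-1}}\ip{W-\E W}{e_j}^2 .
\]
Minkowski's inequality in $L_q$ and $2q\le p$ give \eqref{eq:pathblock}. For $a=0$ it follows from boundedness.

Put $x_a=\|P_aW\|^2/K_\psi^2\in[0,1]$, and let $(\tau_i)$ attain the maximum defining $[\ba]_q$. Centering does not increase a second moment, and $\overline\Phi^{(l)}$ is a conditional expectation over the choice of token. Jensen's inequality, followed by H\"older's inequality with $\sum_i\tau_i/q\le1$, gives
\[
\E\|P_{\ba}\Phi^{(l)}\|^2\le C\,\E\prod_ix_{a_i}\le C\,\E\prod_ix_{a_i}^{\tau_i}
\le C\prod_i(\E x_{a_i}^q)^{\tau_i/q}\le C2^{-\gamma[\ba]_q}.
\]

Under \eqref{eq:product}, take $\cH_a=\operatorname{span}\{e_j:j\in\cD_a\}$. Taking traces over a block gives the bound $C2^{-\gamma|\ba|}$, and $|\ba|=[\ba]_2$ when $l\le2$.
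\end{proof}

\subsection{Spectrum and effective dimension}

\begin{lemma}[Effective dimension]\label{lem:dim}
Under Assumption~\ref{as:block}, for $0<\lambda\le1$,
\[
\cN_\Sigma(\lambda)\le C\,\overline N(\lambda),\qquad\text{where }\ \overline N(\lambda)=\lambda^{-1/s}\Lambda(1/\lambda)^{k-1}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: reduce to a sum over blocks.} In \eqref{eq:var}, let $F$ be spanned by $\E\Psi$ and the ranges of the finitely many $P_{\ba}$ with $2^{|\ba|}\le\lambda^{-1}2^{-\gamma[\ba]_q}$. Each range has dimension at most $d_v2^{|\ba|}$. Also, $\dist^2(\Psi,F)$ is at most the sum of $\|P_{\ba}\Phi^{(l)}\|^2$ over the other blocks. Padding $\ba$ with zeros changes neither $|\ba|$ nor $[\ba]_q$. Hence
\begin{equation}\label{eq:blocksum}
\cN_\Sigma(\lambda)\le1+C\sum_{\ba\in\mathbb N_0^k}\min\{2^{|\ba|},\lambda^{-1}2^{-\gamma[\ba]_q}\}.
\end{equation}

\emph{Step 2: bound the exponent.} Put $\delta=(k-q)/k^2$, so that $\delta\le\min(q/k,1-q/k)$. Start from $\tau_i=q/k$, and move mass $\delta$ from a smallest entry of $\ba$ to a largest entry. The result is admissible, so
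\begin{equation}\label{eq:osc}
\gamma[\ba]_q\ge(s-1)|\ba|+\gamma\delta(\max_ia_i-\min_ia_i).
\end{equation}

\emph{Step 3: sum in two ways.} First drop the last term of \eqref{eq:osc}. At most $(A+1)^{k-1}$ vectors have $|\ba|=A$. Splitting at $2^A=\lambda^{-1/s}$, we bound the sum in \eqref{eq:blocksum} by
\[
\sum_{A\ge0}(A+1)^{k-1}\min\{2^A,\lambda^{-1}2^{-(s-1)A}\}\le C\lambda^{-1/s}\log^{k-1}(e/\lambda).
\]

Next suppose that $q<k$. Write $\ba=m(1,\dots,1)+\boldsymbol b$ with $m\ge0$ and $\min_ib_i=0$, and let $b=\max_ib_i$. For fixed $\boldsymbol b$, the values of $|\ba|$ are distinct integers. For every $x>0$,
\[
\sum_{A\ge0}\min\{2^A,x2^{-(s-1)A}\}\le Cx^{1/s}.
\]
Apply this with $x=\lambda^{-1}2^{-\gamma\delta b}$. At most $k^2(b+1)^{k-2}$ vectors $\boldsymbol b$ have maximum $b$. The sum in \eqref{eq:blocksum} is therefore at most
\[
C\lambda^{-1/s}\sum_{b\ge0}(b+1)^{k-2}2^{-\gamma\delta b/s}\le C\lambda^{-1/s}\delta^{-(k-1)}.
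\]
The smaller of the two bounds proves the lemma.
\end{proof}

Since $r_n\ge1/n$, we have $\Lambda(1/\lambda)\le\Lambda(n)$ when $r_n\le\lambda\le1$. Thus
\begin{equation}\label{eq:balance}
\overline N(\lambda)\le r_n^{-1/s}\Lambda(n)^{k-1}=nr_n,\qquad r_n\le\lambda\le1 .
\end{equation}
The next lemma shows that Lemma~\ref{lem:dim} cannot be improved.

\begin{lemma}[A least favorable design]\label{lem:design}
There is a law of $X$ that satisfies Assumptions~\ref{as:bounded}--\ref{as:moment} and has the following property. For each $m\ge1$ there are orthonormal functions $\phi_1,\dots,\phi_m$ of $X$, orthogonal to all scores of order less than $k$, such that $\sum_ih_i\phi_i$ has the form \eqref{eq:model} whenever $\sum_ih_i^2\le c\rho(m)$. For $(k,p)=(2,4)$, the law also satisfies \eqref{eq:product}.
\end{lemma}

\begin{proof}
\emph{Step 1: construct the paths.} If $q<k$, let $\Delta=\lfloor k/(k-q)\rfloor\ge1$. For integers $u\ge0$, put
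\[
I_u=\bigcup_{u\Delta\le a<(u+3)\Delta}\cD_a,\qquad t_u=2^{\gamma u\Delta},\qquad \Pp(U=u)=c_0t_u^{-q}.
\]
The normalizing constant $c_0$ lies in $[1-2^{-\gamma},1]$. If $q=k$, let $\Delta=\infty$, $U=0$, $t_0=1$ and $I_0=\mathbb N$. Fix the text length, and let all paths of a text equal
\[
W=c_1\sqrt{t_U}\sum_{j\in I_U}j^{-\nu/2}\xi_je_j,
\]
where the $\xi_j$ are independent random signs, independent of $U$. Write $W^j=\ip{W}{e_j}$.

We have $\E W=0$. Since $\sum_{j\ge J}j^{-\nu}\le(\nu/\gamma)J^{-\gamma}$, we also have $\|W\|^2\le c_1^2\nu/\gamma$. If $q<k$, then $p=2q$ and each $j$ lies in at most three windows $I_u$, so $\E|W^j|^p\le3c_1^pj^{-\nu q}$. If $q=k$, then $|W^j|=c_1j^{-\nu/2}$. Both assumptions therefore hold for a small constant $c_1$.

For $q=k=2$ this is the Rademacher design of \citet{sun}. The squares $(W^j)^2$ are constant and the products $W^iW^j$, $i<j$, are uncorrelated. This gives \eqref{eq:product} for small $c_1$.

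\emph{Step 2: find many monomials with large variance.} For a set $J$ of $k$ distinct indices, let $W^J=\prod_{j\in J}W^j$. Flipping one sign shows that the $W^J$ are mutually orthogonal, and orthogonal to every monomial of degree less than $k$.

Take an integer $b\ge b_0=\lceil2\log_2(2k)\rceil$. Put $h=\min(\Delta,b/2)$ and $u=\max(0,\lfloor b/\Delta\rfloor-1)$. Then $\cD_a\subset I_u$ whenever $|a-b|\le h$. Moreover, $t_u^{k-q}\ge c\,2^{\gamma(k-q)b}$. This is trivial for $q=k$, and otherwise follows from $u\Delta\ge b-2\Delta$ and $(k-q)\Delta\le k$.

Choose integers $a_1,\dots,a_{k-1}$ within $h/k$ of $b$, and set $a_k=kb-\sum_{i<k}a_i$. There are at least $(h/k)^{k-1}$ choices. Each has $|a_i-b|\le h$ and $2^{a_i}\ge2k$ for all $i$. For each choice, at least $\prod_i(2^{a_i}-k)\ge2^{kb-k}$ tuples in $\cD_{a_1}\times\dots\times\cD_{a_k}$ have distinct entries. A set arises from at most $k!$ tuples. We thus obtain at least
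\[
N_b=c_2\,2^{kb}\min(\Delta,b/2)^{k-1}
\]
sets $J$, for a constant $c_2>0$. Each of them satisfies
\[
\E(W^J)^2\ge\Pp(U=u)\,c_1^{2k}t_u^k\prod_{j\in J}j^{-\nu}\ge c\,2^{\gamma(k-q)b-\nu kb}=c\,2^{-skb}.
\]

\emph{Step 3: choose the level.} Let $b\ge b_0$ be the smallest integer with $N_b\ge m$. If $b=b_0$, then $2^{-skb}\ge c\rho(m)$ because $\rho$ is bounded. Otherwise, $m\le N_b\le CN_{b-1}\le Cm$. The first inequality gives $b\ge c\log(em)$, and hence $\min(\Delta,b/2)\ge c\Lambda(m)$. The bound $N_b\le Cm$ then gives $2^{kb}\le Cm/\Lambda(m)^{k-1}$, so again $2^{-skb}\ge c\rho(m)$.

Let $\phi_1,\dots,\phi_m$ be $m$ of these monomials, normalized in $L_2$. Choose $\boldsymbol c$ with $\boldsymbol c^{\mathsf T}\boldsymbol\varphi\equiv1$. For $J=\{j_1<\dots<j_k\}$,
\[
W^J=\ip{\boldsymbol c\otimes e_{j_1}\otimes\dots\otimes e_{j_k}}{\Phi^{(k)}},
\]
and these coefficient tensors are orthogonal. Hence $\sum_ih_i\phi_i$ has a coefficient of squared norm at most $C\sum_ih_i^2/\rho(m)$. This is at most $M^2$ under the stated condition.
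\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\emph{Step 1: choose the dimension.} Let $m=\lceil nr_n\rceil$. Then $n^{1/(\nu+1)}\le m\le2nr_n\le Cn$, so $\Lambda(m)\asymp\Lambda(n)$. Consequently,
\[
\rho(m)\asymp\Big\{\frac{\Lambda(n)^{k-1}}{nr_n}\Big\}^s=r_n\asymp\frac mn .
\]

\emph{Step 2: apply Assouad's argument.} Use the design of Lemma~\ref{lem:design}. Let $\eta_\omega=h\sum_i\omega_i\phi_i$ for $\omega\in\{-1,1\}^m$, with $h^2=\delta/n$. For a small constant $\delta\le1$, Step~1 shows that all these laws belong to $\mathcal M_{k,p}$.

By \eqref{eq:kl}, changing one sign gives a Kullback--Leibler divergence of at most $n(2h)^2/8\le1/2$ between the samples. By Pinsker's inequality, their total variation distance is at most $1/2$. Under the uniform prior on $\omega$, every estimator of $\omega_i$ therefore errs with probability at least $1/4$.

Given $\widetilde\eta$, let $\widetilde\omega_i$ be the sign of its $L_2$ inner product with $\phi_i$. Bessel's inequality gives $\|\widetilde\eta-\eta_\omega\|_P^2\ge h^2\sum_i\mathbf 1(\widetilde\omega_i\ne\omega_i)$. The maximal risk is thus at least $mh^2/4\ge cr_n$. \qed

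\subsection{Proof of Theorem \ref{thm:upper}}

All three upper bounds rest on the following fixed-design lemma. It needs no norm constraint because the logistic Bregman divergence grows at least linearly, and the quadratic penalty makes up the difference.

\begin{lemma}[Unconstrained weighted ridge regression]\label{lem:fixed}
Let $z_1,\dots,z_N$ be fixed vectors in a Hilbert space, let $w_i\in(0,1]$, and put $\mathsf S=\sum_iw_iz_i\otimes z_i$. Let the $Y_i\sim\operatorname{Bernoulli}\{\sigma(\eta_i)\}$ be independent, and let $\mu,K\ge1$. Suppose that $|\eta_i|\le K$ and that, for some $\beta^*$ with $\|\beta^*\|\le K$,
\begin{equation}\label{eq:fixedcond}
\cN_{\mathsf S}(\mu)+\sum_i(\ip{\beta^*}{z_i}-\eta_i)^2+\sum_i\|z_i\|^4\mathbf 1(\|z_i\|>K)\le K\mu .
\end{equation}
Let $\widehat\beta$ minimize $\sum_iw_i\ell_{Y_i}(\ip{\beta}{z_i})+\mu\|\beta\|^2/2$, and let $\widehat\beta^{(i)}$ minimize the same objective without its $i$th loss term. Then, with $C$ depending only on $K$,
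\[
\E\|\widehat\beta\|^2\le C,\qquad
\E\sum_iw_i(\ip{\widehat\beta}{z_i}-\eta_i)^2\le C\mu,\qquad
\E\sum_iw_i(\ip{\widehat\beta^{(i)}}{z_i}-\eta_i)^2\le C\mu .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: curvature.} With $\varepsilon_i=Y_i-\sigma(\eta_i)$, we have $\ell_{Y_i}(\eta_i+u)-\ell_{Y_i}(\eta_i)=B_i(u)-\varepsilon_iu$, where
\[
B_i(u)=u^2\int_0^1(1-t)\sigma'(\eta_i+tu)\,dt .
\]
Restricting the integral to $t\le1/(1+|u|)$ for the lower bound gives
\begin{equation}\label{eq:curv}
\frac{cu^2}{1+|u|}\le B_i(u)\le\frac{u^2}8,\qquad u\in\R .
\end{equation}

\emph{Step 2: the full fit.} Put $u_i=\ip{\widehat\beta}{z_i}-\eta_i$, and define
\begin{gather*}
x^2=\mu^{-1}\sum_iw_iu_i^2,\qquad y=1+\|\widehat\beta\|,\qquad B=\mu^{-1}\sum_iw_iB_i(u_i),\\
\Xi=1+\mu^{-1/2}\Big\|(\mathsf S+\mu I)^{-1/2}\sum_iw_i\varepsilon_iz_i\Big\|.
\end{gather*}
Symmetrization and the Khintchine--Kahane inequality give $\E\|\sum_i\varepsilon_if_i\|^6\le C(\sum_i\|f_i\|^2)^3$ for fixed vectors $f_i$. Also, $\sum_iw_i^2\ip{z_i}{(\mathsf S+\mu I)^{-1}z_i}\le\cN_{\mathsf S}(\mu)\le K\mu$. Hence $\E\Xi^6\le C$.

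Compare the objective at $\widehat\beta$ and at $\beta^*$, and use \eqref{eq:fixedcond} and the upper bound in \eqref{eq:curv}. This gives
\[
B+\tfrac12\|\widehat\beta\|^2\le C+\Xi\,\mu^{-1/2}\|(\mathsf S+\mu I)^{1/2}(\widehat\beta-\beta^*)\|\le C+\Xi(x+y+C).
\]
As $y,\Xi\ge1$, it follows that $B+y^2\le C\Xi(x+y)$.

If $\|z_i\|\le K$, then $|u_i|\le Cy$, so $u_i^2\le CyB_i(u_i)$ by \eqref{eq:curv}. If $\|z_i\|>K$, then $u_i^2\le Cy^2\|z_i\|^4$. By \eqref{eq:fixedcond}, therefore, $x^2\le C(yB+y^2)$. Substituting,
\[
B+y^2\le C\Xi\sqrt{yB}+C\Xi y\le B/2+C\Xi^2y .
\]
We obtain in turn $y\le C\Xi^2$, $B\le C\Xi^4$ and $x^2\le C\Xi^6$. This proves the first two claims.

\emph{Step 3: leaving one point out.} Fix $i$, and put $h=\widehat\beta^{(i)}-\widehat\beta$ and $\delta_i=\ip h{z_i}$. Subtract the two first-order conditions and take the inner product with $h$. Since $|\ell_y'|\le1$,
\begin{equation}\label{eq:loo}
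\sum_{j=1}^Nw_j\{\sigma(\ip{\widehat\beta+h}{z_j})-\sigma(\ip{\widehat\beta}{z_j})\}\ip h{z_j}+\mu\|h\|^2\le w_i|\delta_i| .
\end{equation}
Every summand is nonnegative and $\mu\ge1$. Hence $\|h\|\le\|z_i\|$ and $|\delta_i|\le\|z_i\|^2$.

Let $\mathcal I=\{j:\|z_j\|\le K,\ |u_j|\le1\}$ and $\mathsf S_{\mathcal I}=\sum_{j\in\mathcal I}w_jz_j\otimes z_j$. For $i\notin\mathcal I$,
\[
\delta_i^2\le K^4u_i^2+\|z_i\|^4\mathbf 1(\|z_i\|>K).
\]
Now let $i\in\mathcal I$. For $j\in\mathcal I$, both arguments of $\sigma$ in \eqref{eq:loo} are at most $K+1+K^2$ in absolute value. Hence $\ip h{(\mathsf S_{\mathcal I}+\mu I)h}\le Cw_i|\delta_i|$. The Cauchy--Schwarz inequality then gives
\[
|\delta_i|\le Cw_i\ip{z_i}{(\mathsf S_{\mathcal I}+\mu I)^{-1}z_i}.
\]
Since also $|\delta_i|\le K^2$, we get $\sum_{i\in\mathcal I}\delta_i^2\le C\cN_{\mathsf S_{\mathcal I}}(\mu)\le C\mu$. Altogether, $\sum_iw_i(u_i+\delta_i)^2\le C\mu(1+x^2)$, which proves the third claim.
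\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Step 1: condition on the texts.} Let $h=\widehat\theta-\theta_0$ and $\widehat\Sigma=n^{-1}\sum_i\Psi_i\otimes\Psi_i$. The penalty $\widehat\mu$ depends only on the texts. Lemma~\ref{lem:fixed} therefore applies conditionally, with $z_i=\Psi_i$, $w_i=1$, $\beta^*=\theta_0$ and a constant $K$. It gives
\[
\E(\|h\|^2\mid X_1,\dots,X_n)\le C,\qquad
\E(\ip h{\widehat\Sigma h}\mid X_1,\dots,X_n)\le C\widehat\mu/n .
\]

\emph{Step 2: bound the penalty.} Fix $\lambda>0$. The value $\mu=1+n\lambda+\cN_{\widehat\Sigma}(\lambda)$ is feasible in \eqref{eq:ridge}, because $\cN_{\bK}(\mu)\le\cN_{\bK}(n\lambda)=\cN_{\widehat\Sigma}(\lambda)$. Applying \eqref{eq:var} to $\widehat\Sigma$ with the subspace that is optimal for $\Sigma$ gives $\E\cN_{\widehat\Sigma}(\lambda)\le2\cN_\Sigma(\lambda)$. Thus $\E\widehat\mu\le1+n\lambda+2\cN_\Sigma(\lambda)$.

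\emph{Step 3: pass to the population norm.} Let $\Upsilon$ be the Hilbert--Schmidt norm of $(\Sigma+\lambda I)^{-1/2}(\Sigma-\widehat\Sigma)$. By independence,
\[
\E\Upsilon^2\le n^{-1}\E\{\|\Psi\|^2\|(\Sigma+\lambda I)^{-1/2}\Psi\|^2\}\le C\cN_\Sigma(\lambda)/n .
\]
Moreover, $\ip h{(\Sigma-\widehat\Sigma)h}\le\frac12\ip h{(\Sigma+\lambda I)h}+\frac12\Upsilon^2\|h\|^2$. Rearranging,
\[
\|\widehat\eta-\eta_0\|_P^2=\ip h{\Sigma h}\le2\ip h{\widehat\Sigma h}+(\lambda+\Upsilon^2)\|h\|^2 .
\]
Since $\Upsilon$ depends only on the texts, Steps~1 and~2 give \eqref{eq:oracle}. For the rate, take $\lambda=r_n$ and use Lemma~\ref{lem:dim} and \eqref{eq:balance}. If $r_n>1$, take $\lambda=1$ instead.
\end{proof}

\subsection{Proof of Theorem \ref{thm:proj}}

\begin{lemma}[One-sided regularized embedding]\label{lem:small}
Let $\zeta_1,\dots,\zeta_R$ be independent copies of a vector $\zeta\in\R^N$ such that $\E(f^{\mathsf T}\zeta)^4\le K\{\E(f^{\mathsf T}\zeta)^2\}^2<\infty$ for all $f$. Put $\mathsf A=\E\zeta\zeta^{\mathsf T}$ and $\mathsf A_R=R^{-1}\sum_r\zeta_r\zeta_r^{\mathsf T}$. There are $c,C>0$, depending only on $K$, such that $\cN_{\mathsf A}(\mu)\le cR$ implies
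\[
\Pp\{\mathsf A\preceq C(\mathsf A_R+\mu I)\}\ge1-e^{-cR}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal F=\{f:f^{\mathsf T}\mathsf Af=1,\ \mu\|f\|^2\le1\}$, and let $\chi(x)=\min(|x|,1)$. By the Paley--Zygmund inequality, $\E\chi(f^{\mathsf T}\zeta)\ge c_*>0$ on $\mathcal F$. Also, $f^{\mathsf T}(\mathsf A+\mu I)f\le2$ on $\mathcal F$. Symmetrization with random signs $\xi_r$ and the contraction principle give
\[
\E\sup_{f\in\mathcal F}\Big\{\E\chi(f^{\mathsf T}\zeta)-\frac1R\sum_r\chi(f^{\mathsf T}\zeta_r)\Big\}
\le2\,\E\sup_{f\in\mathcal F}\frac1R\sum_r\xi_rf^{\mathsf T}\zeta_r
\le2\sqrt{\frac{2\cN_{\mathsf A}(\mu)}R}.
\]
The right side is at most $c_*/4$ if $c$ is small. By the bounded-differences inequality, the first supremum is at most $c_*/2$ with probability at least $1-e^{-Rc_*^2/8}$. On that event, $f^{\mathsf T}\mathsf A_Rf\ge c_*^2/4$ for all $f\in\mathcal F$. Every nonzero $f$ is either a multiple of an element of $\mathcal F$ or satisfies $f^{\mathsf T}\mathsf Af<\mu\|f\|^2$. The claim follows.
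\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:proj}(a)]
Add an independent observation $(X_{n+1},Y_{n+1})$ and put $\mu=n\lambda$. Let $\widehat\beta^{(i)}$ be the fit with penalty $\mu$ on all $n+1$ observations except the $i$th. By exchangeability, the risk equals
\begin{equation}\label{eq:exch}
\frac1{n+1}\,\E\sum_{i=1}^{n+1}\{\ip{\widehat\beta^{(i)}}{Z_i}-\eta_0(X_i)\}^2 .
\end{equation}
We show that Lemma~\ref{lem:fixed} applies outside an event of small probability.

\emph{Step 1: moments of the projections.} Fix $l$ and $r$, and let $f$ be a linear combination of values $Q_{lr}(x)$. Multiply each direction by an independent copy of $(\chi_d^2/d)^{1/2}$, which makes it standard Gaussian. By homogeneity, this multiplies $f$ by an independent positive factor $\Omega$. The product $\Omega f$ is a polynomial of degree $l$ in Gaussian variables. Hypercontractivity \citep[Theorem~5.10]{janson} states that such a polynomial satisfies $\|\Omega f\|_{L_m}\le(m-1)^{l/2}\|\Omega f\|_{L_2}$ for $m\ge2$. Since $\|\Omega\|_{L_m}\ge\|\Omega\|_{L_2}$, we obtain
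\begin{equation}\label{eq:hyper}
\|f\|_{L_m}\le(m-1)^{l/2}\|f\|_{L_2}.
\end{equation}

Let $S_r$ be a finite sum of squares of such combinations, with the same coefficients for every $r$. Minkowski's inequality and \eqref{eq:hyper} give $\|S_r\|_{L_m}\le C_m\E S_1$. The Marcinkiewicz--Zygmund and Markov inequalities then give, for every $m$,
\begin{equation}\label{eq:conc}
\Pp\Big(R^{-1}\sum_rS_r>2\E S_1\Big)\le C_mR^{-m}.
\end{equation}

For $l\ge3$ we have $\E Q_{lr}(x)Q_{lr}(x')=(x^{\mathsf T}x')^l$. For $l=2$, the fourth moments of the sphere give
\begin{equation}\label{eq:sphere}
\E Q_{2r}(x)Q_{2r}(x')=\frac d{d+2}\{2(x^{\mathsf T}x')^2+\|x\|^2\|x'\|^2\}.
\end{equation}
Hence $\E\{\zeta_{ljr}(X)^2\mid X\}\le C$. By \eqref{eq:hyper}, \eqref{eq:conc} and the Cauchy--Schwarz inequality, there is a constant $K$ such that, for every $m$,
\begin{equation}\label{eq:zmom}
\E\|Z_i\|^m\le C_m,\qquad \E\{\|Z_i\|^4\mathbf 1(\|Z_i\|>K)\}\le C_mR^{-m}.
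\end{equation}

\emph{Step 2: reductions.} Comparing the objective with its value at zero gives $\|\widehat\beta^{(i)}\|^2\le2/\lambda$. With \eqref{eq:zmom}, this proves the claim when $\lambda>1$. Assume from now on that $\lambda\le1$ and $C_0\ge1$, and write $\overline N=\overline N(\lambda)$. From $\lambda\ge\rho(R)\ge R^{-\nu}$ we get $\Lambda(1/\lambda)\le\nu\Lambda(R)$. Together with $\lambda\ge C_0\rho(R)$ and \eqref{eq:balance}, this gives
\begin{equation}\label{eq:sizes}
\overline N\le CC_0^{-1/\nu}R,\qquad \mu\ge\overline N\ge\lambda^{-1/\nu},\qquad R\ge\lambda^{-1/\nu}.
\end{equation}

\emph{Step 3: a good event for the texts.} Let $F$ be optimal for $\Sigma$ in \eqref{eq:var}. By Lemma~\ref{lem:dim}, $\dim F\le C\overline N$ and $\E\dist^2(\Psi,F)\le C\lambda\overline N$. Also $\epsilon_d^2\le\lambda$. Chernoff's bound for bounded nonnegative variables shows that, with probability at least $1-2e^{-c\mu}$,
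\begin{equation}\label{eq:texts}
\sum_i\dist^2(\Psi_i,F)\le C\mu\overline N,\qquad \sum_i\{\eta_{0,d}(X_i)-\eta_0(X_i)\}^2\le C\mu .
\end{equation}
Condition on texts that satisfy \eqref{eq:texts}. Let $\Psi_i^d$ be the complete feature built from the paths $\Pi W_t$, and let $\bK_d$ be the Gram matrix of these $n+1$ vectors. Each $\Psi_i^d$ is the image of $\Psi_i$ under one orthogonal projection, so $\bK_d$ is dominated by the Gram matrix of the $\Psi_i$. By \eqref{eq:var}, $\cN_{\bK_d}(\mu)\le C\overline N$.

\emph{Step 4: a good event for the directions.} Let $\mathbf Z$ have rows $Z_i$, let $\bK_R=\mathbf Z\mathbf Z^{\mathsf T}$, and let $\overline{\bK}$ be the mean of $\bK_R$ over the directions. By \eqref{eq:sphere} and the identity before it,
\[
\tfrac23\bK_d\preceq\overline{\bK}\preceq2\bK_d+\mathbf L,
\]
where $\mathbf L$ is positive semidefinite with rank at most $d_v$. Adding the range of $\mathbf L$ to the subspace in \eqref{eq:var} gives $\cN_{\overline{\bK}}(\mu)\le C\overline N$.

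Let $F'$ be optimal for $\overline{\bK}$ in \eqref{eq:var}. Then $\tr(P_{F'^\perp}\bK_R)$ is a nonnegative constant plus an average of the form in \eqref{eq:conc}. Hence $\cN_{\bK_R}(\mu)\le C\overline N\le C\mu$, except with probability $C_mR^{-m}$.

For each pair $(l,j)$ with $l\ge2$, apply Lemma~\ref{lem:small} to the vectors $(\zeta_{ljr}(X_i))_{i\le n+1}$, $r\le R$. The moment condition is \eqref{eq:hyper}. The second-moment matrix is dominated by $\overline{\bK}$, so the dimension condition follows from \eqref{eq:sizes} once $C_0$ is large. Summing over $(l,j)$, and adding the nonrandom blocks of orders zero and one, gives
\[
\bK_d\preceq\tfrac32\overline{\bK}\preceq C(\bK_R+\mu I),
\]
except with probability $Ce^{-cR}$.

\emph{Step 5: construct a comparator.} Let $\boldsymbol\eta=(\eta_{0,d}(X_i))_{i\le n+1}$. The score $\eta_{0,d}$ is linear in $\Psi^d$ with a coefficient of norm at most $C$. Therefore $\boldsymbol\eta\boldsymbol\eta^{\mathsf T}\preceq C\bK_d\preceq C(\bK_R+\mu I)$. The vector $\beta^*=\mathbf Z^{\mathsf T}(\bK_R+\mu I)^{-1}\boldsymbol\eta$ does not depend on the labels, and
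\[
\|\mathbf Z\beta^*-\boldsymbol\eta\|^2+\mu\|\beta^*\|^2=\mu\,\boldsymbol\eta^{\mathsf T}(\bK_R+\mu I)^{-1}\boldsymbol\eta\le C\mu .
\]

\emph{Step 6: conclude.} By \eqref{eq:zmom} and Markov's inequality, $\sum_i\|Z_i\|^4\mathbf 1(\|Z_i\|>K)\le\mu$, except with probability $C_mR^{-m}/\lambda$. All the good events depend only on the texts and the directions. On their intersection, the hypotheses of Lemma~\ref{lem:fixed} hold with $w_i=1$, $\eta_i=\eta_0(X_i)$ and a larger constant $K$. This event therefore contributes at most $C\mu/n=C\lambda$ to \eqref{eq:exch}.

By \eqref{eq:sizes}, with $m\ge5\nu$, the complement has probability at most $C\lambda^4$. Each summand in \eqref{eq:exch} is always at most $C\|Z_i\|^2/\lambda$. By the Cauchy--Schwarz inequality and \eqref{eq:zmom}, the complement contributes at most $C\lambda^{-1}\lambda^2=C\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:proj}(b)]
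Use Lemma~\ref{lem:design} with $m=2d_vR$, and let $E=\operatorname{span}(\phi_1,\dots,\phi_m)$. Scores outside $L_2$ have infinite risk, so we may assume that $V\subset L_2$. Scores of order less than $k$ are orthogonal to $E$. Hence the projection $V_E$ of $V$ onto $E$ has dimension at most $m/2$, and
\[
\frac1m\sum_i\dist^2(\phi_i,V)\ge\frac1m\sum_i\dist^2(\phi_i,V_E)=1-\frac{\dim V_E}m\ge\frac12 .
\]
The $m$ models $\eta_0=\{c\rho(m)\}^{1/2}\phi_i$ are admissible, and $V$ has the same law under each of them. Their average risk is thus at least $c\rho(m)/2\ge c'\rho(R)$. The term $r_n$ comes from Theorem~\ref{thm:lower}. Both arguments use only the design of Lemma~\ref{lem:design}, so they apply to $\mathcal P_\nu(M)$ when $(k,p)=(2,4)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:auc}}

Here $q=p/2\in[1,2]$. Let $A$ be the largest integer with $2^{(\nu+1)A}\le n\{\log(en)\}^{2/q-2}$. For large $n$ we have $A\asymp\log(en)$, and so
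\begin{equation}\label{eq:level}
2^{(\nu+1)A}\asymp nA^{2/q-2},\qquad
\sqrt n\,2^{-\gamma A/2}A^{1/q}\asymp A2^A\asymp n\bar r_n .
\end{equation}

\emph{Step 1: compare the two losses.} Let $f=\sigma(\eta_0)$, and let primes denote values at an independent text. Conditioning on the two texts and symmetrizing gives the standard identity
\begin{equation}\label{eq:auc}
4\Pp(Y=0)\Pp(Y=1)\{\AUC(\eta_0)-\AUC(\eta)\}=\E\{|f-f'|-(f-f')\sgn(\eta-\eta')\}.
\end{equation}
The integrand is at most $2|f-f'|\le|\eta_0-\eta_0'|/2$. It vanishes unless $|\eta_0-\eta_0'|\le|\eta-\eta_0|+|\eta'-\eta_0'|$. Both class probabilities are bounded below because $\eta_0$ is bounded. Hence
\[
\AUC(\eta_0)-\AUC(\eta)\le C\,\E|\eta(X)-\eta_0(X)| .
\]
It suffices to bound the absolute error of $\check\eta$ from above and the minimax AUC regret from below.

\emph{Step 2: approximate the features in first moment.} Use the decomposition of Lemma~\ref{lem:blocks}, and put $x_a=2^{\gamma a}(T-1)^{-1}\sum_t\|P_aW_t\|^2$. By Jensen's inequality and \eqref{eq:pathblock}, $\E x_a^q\le C$. The Cauchy--Schwarz inequality over tokens gives
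\[
\|P_{(a)}\overline\Phi^{(1)}\|^2\le C2^{-\gamma a}x_a,\qquad
\|P_{(a,b)}\overline\Phi^{(2)}\|^2\le C2^{-\gamma(a+b)}x_ax_b .
\]
Since $q\le2$,
\[
\Big(\sum_{a+b=m}x_ax_b\Big)^{1/2}\le\Big(\sum_{a\le m}x_a^2\Big)^{1/2}\le\Big(\sum_{a\le m}x_a^q\Big)^{1/q}.
\]
Since $q\ge1$, the right side has mean at most $C(m+1)^{1/q}$. Let $F$ be spanned by the intercept coordinate and all blocks with $|\ba|\le A$. Then
\begin{equation}\label{eq:first}
\dim F\le CA2^A,\qquad
\E\dist(\Psi,F)\le C\sum_{m>A}2^{-\gamma m/2}m^{1/q}\le C2^{-\gamma A/2}A^{1/q}.
\end{equation}

\emph{Step 3: bound the value of the program.} Let $d_i=\dist(\Psi_i,F)$, and let $\bar d$ be the average of $d_1,\dots,d_{n+1}$. With $0/0=0$, put
\[
\mu=\dim F+\sqrt{n+1}\,\bar d,\qquad y_i=\mu(1+d_i/\bar d).
\]
The first two constraints in \eqref{eq:program} hold. For any $(\mu,y)$, the trace in the third constraint equals $\cN_{\mathsf S}(\mu)$, where $\mathsf S=\sum_i(\mu/y_i)\Psi_i\otimes\Psi_i$. Here $(\mu/y_i)d_i^2\le\bar d\,d_i$, so \eqref{eq:var} bounds the trace by $\dim F+(n+1)\bar d^{\,2}/\mu\le\mu$. The pair is therefore feasible. By \eqref{eq:first} and \eqref{eq:level}, $\E\check\mu\le Cn\bar r_n$.

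\emph{Step 4: the upper bound.} The selected solution of \eqref{eq:program} is unique. Permuting the $n+1$ texts therefore permutes the weights and leaves $\check\mu$ unchanged. Given the texts, Lemma~\ref{lem:fixed} applies with $z_i=\Psi_i$, $\mu=\check\mu$ and $\beta^*=\theta_0$. Its fit $\widehat\beta^{(n+1)}$ is $\check\theta$.

Let $u_i^-=\ip{\widehat\beta^{(i)}}{\Psi_i}-\eta_0(X_i)$. Exchangeability, the Cauchy--Schwarz inequality and $\sum_i1/w_i\le2(n+1)$ give
\begin{align*}
\E|\check\eta(X_{n+1})-\eta_0(X_{n+1})|
&=\frac1{n+1}\E\sum_i|u_i^-|
\le\Big\{\frac2{n+1}\E\sum_iw_i(u_i^-)^2\Big\}^{1/2}\\
&\le C(\E\check\mu/n)^{1/2}\le C\bar r_n^{1/2}.
\end{align*}

\emph{Step 5: a least favorable family for ranking.} Let $U$ be uniform on the integers in $[A/3,A/2)$, and let $H\asymp A$ be their number. Let all paths of a text equal
\[
W=c_1H^{1/(2q)}\sum_{j\in\cD_U\cup\cD_{A-U}}j^{-\nu/2}\xi_je_j ,
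\]
with independent random signs $\xi_j$. Each coordinate is active with probability at most $1/H$, so $\E|W^j|^p\le c_1^pj^{-\nu q}$. Also, $\|W\|^2\le Cc_1^2H2^{-\gamma A/3}\le Cc_1^2$. Assumptions~\ref{as:bounded}--\ref{as:moment} thus hold for a small constant $c_1$.

Assign a sign $\omega_{ij}$ to each of the $H2^A$ pairs in $\bigcup_a\cD_a\times\cD_{A-a}$, where $a$ ranges over the values of $U$. Define
\[
\eta_\omega=h\sum_{i\in\cD_U}\sum_{j\in\cD_{A-U}}\omega_{ij}\xi_i\xi_j
=\frac h{c_1^2H^{1/q}}\sum_{\text{all pairs}}\omega_{ij}(ij)^{\nu/2}W^iW^j,
\qquad h^2=\frac{\delta H}n .
\]
By \eqref{eq:level}, the squared coefficient norm is at most $C\delta H^{2-2/q}2^{(\nu+1)A}/n\le C\delta$. For a small constant $\delta\le1/16$, all these laws belong to $\mathcal M_{2,p}$. Each $\eta_\omega$ has mean zero and variance $\varsigma^2=h^22^A\asymp\bar r_n$.

By \eqref{eq:kl}, changing one sign gives a divergence of at most $n(2h)^2/(8H)=\delta/2$ between the samples. Their total variation distance is thus at most $\sqrt\delta/2$.

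\emph{Step 6: the lower bound.} Give $\omega$ the uniform prior, and let $\bar\omega$ be its posterior mean. Expectations now include the prior and the sample. The quantity $\E|\bar\omega_{ij}|$ is the total variation distance between the laws of the sample given $\omega_{ij}=1$ and given $\omega_{ij}=-1$. By convexity, $\E\bar\omega_{ij}^2\le\E|\bar\omega_{ij}|\le\sqrt\delta/2$. The terms of $\eta_\omega$ are orthogonal and centered, so $\E(\eta_{\bar\omega}-\eta_{\bar\omega}')^2\le\sqrt\delta\,\varsigma^2$.

The two new texts are independent of $\omega$ and the sample, and $\eta_\omega$ is linear in $\omega$. For any estimator $\widetilde\eta$, therefore,
\[
\E\{(\eta_\omega-\eta_\omega')\sgn(\widetilde\eta-\widetilde\eta')\}
=\E\{(\eta_{\bar\omega}-\eta_{\bar\omega}')\sgn(\widetilde\eta-\widetilde\eta')\}
\le\delta^{1/4}\varsigma\le\varsigma/2 .
\]
Given the text, $\eta_\omega$ is $h$ times a sum of $2^A$ independent signs. Jensen's and Khintchine's inequalities give $\E|\eta_\omega-\eta_\omega'|\ge\E|\eta_\omega|\ge\varsigma/\sqrt3$.

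Finally, $|\sigma(x)-1/2-x/4|\le x^2$ and $4\Pp(Y=0)\Pp(Y=1)\le1$. By \eqref{eq:auc}, the average regret is at least
\[
\frac14\Big(\frac1{\sqrt3}-\frac12\Big)\varsigma-4\varsigma^2\ge c\,\bar r_n^{1/2}
\]
for all large $n$. \qed

\subsection{Additional theoretical remarks}\label{sec:remarks}

We first verify that the product-form condition excludes a simple scale mixture. Let all paths of a text equal $W=c_1\Omega\sum_jj^{-\nu/2}\xi_je_j$, where $\Omega$ is uniform on $\{1,2\}$ and independent of the signs. For small $c_1$, this law satisfies Assumptions~\ref{as:bounded}--\ref{as:moment} for every $p$.

Suppose it satisfies \eqref{eq:product} with some basis $(e_j')$ and some exponent $\nu'>1$. Let $\Theta_a$ be the projection onto $\operatorname{span}\{e_j':j\in\cD_a\}$, and let $\mathcal S_0=\sum_jj^{-\nu}e_j\otimes e_j$. Then
\[
c\{\tr(\Theta_a\mathcal S_0)\}^2=\operatorname{Var}\{\E(\ip W{\Theta_aW}\mid\Omega)\}
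\le\operatorname{Var}(\ip W{\Theta_aW})\le C2^{a(1-2\nu')}.
\]
Take square roots and sum over $a\ge b$. By Ky Fan's principle, $\sum_{a\ge b}\tr(\Theta_a\mathcal S_0)\ge\sum_{j\ge2^b}j^{-\nu}$. Hence $2^{b(1-\nu)}\le C2^{b(1/2-\nu')}$ for all $b$, which forces $\nu'\le\nu-1/2$. For this design, the theorem of \citet{sun} gives at best a polynomially slower rate than Theorem~\ref{thm:upper}. It does not apply at all when $\nu\le3/2$.

Second, the slower rates for $p<2k$ are not caused by imposing the moment condition on coordinates only. Given $U$, the coordinates in our lower-bound designs carry independent signs. Khintchine's and Minkowski's inequalities therefore give
\[
\{\E|\ip Wf|^p\}^{2/p}\le(p-1)L\sum_jj^{-\nu}\ip f{e_j}^2\qquad\text{for every }f\in\cH .
\]
The lower bounds thus remain valid when the moment condition is required in every direction.

\end{document}
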